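# The Price of Q Values in Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zinkevich, Greenwald and Littman showed that the Q values of a general-sum Markov game need not determine its stationary equilibrium. Their theorem leaves open whether Q values determine an approximate or a non-stationary equilibrium. In this paper, we find the best approximation that can be guaranteed from exact equilibrium Q values and known transitions. With rewards and payoffs scaled to $[0,1]$ and discount factor $\gamma$, it is exactly $\min\{1,\gamma/(1-\gamma)\}$ for stationary or cyclic policies, and exactly $\gamma$ for arbitrary policies. Even in two-player turn-taking games, the guarantee for stationary or cyclic policies tends to the trivial value 1 as $\gamma\to1$. All lower bounds hold for games with a unique stationary equilibrium. We also prove that in two-player turn-taking games, Q values do determine an exact Nash equilibrium with one bit of memory.

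## 1 Introduction

Many algorithms for general-sum Markov games estimate Q values and then read a policy off them (Hu & Wellman, 1998; Greenwald & Hall, 2003). Zinkevich, Greenwald and Littman (2005) found an obstacle to this approach. They studied *NoSDE games*, which are deterministic turn-taking games with two players, two states, two actions and no deterministic stationary equilibrium. Their main theorem says that every NoSDE game shares its equilibrium Q values with another NoSDE game whose unique equilibrium is different.

That theorem concerns exact stationary equilibria. It does not say whether Q values yield a good approximate equilibrium, or one of the cyclic equilibria that those authors propose as an alternative.

Later negative results are computational. Approximate stationary equilibria of turn-taking games are PPAD-hard to find (Jin et al., 2023), even with two players (Daskalakis et al., 2023; Hansen & Nie, 2025). These results assume that the rewards are given, and they do not apply to time-dependent policies, which backward induction then finds efficiently. For a single agent, Letcher et al. (2026) study when Q values and rewards determine the transitions. To our knowledge, the 2005 theorem has remained the strongest limit on the equilibrium information that Q values contain.

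We first extend that theorem to every turn-taking game whose stationary equilibrium is unique and randomized. Our main results then measure the loss. The *price of Q values* is the best $\epsilon$ for which an $\epsilon$-equilibrium can always be derived from the Q values and transitions, with unlimited computation. Every policy is a 1-equilibrium, so a price of 1 means that Q values guarantee nothing. We obtain the following prices.

| Games | Stationary, cyclic or time-dependent policies | Arbitrary policies |
|---|---|---|
| Two-player turn-taking | $\gamma$ if $\gamma\le\frac12$; tends to 1 as $\gamma\to1$ | $0$ |
| Turn-taking | $\min\{1,\gamma/(1-\gamma)\}$ | tends to 1 as $\gamma\to1$ |
| All | $\min\{1,\gamma/(1-\gamma)\}$ | $\gamma$ |

Section 2 gives the extension and Section 3 defines the price. Section 4 treats two players, and Section 5 treats any number. Proofs are in the appendices.

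## 2 An Impossibility Result for Turn-Taking Games

### 2.1 Preliminary Definitions

A **Markov game** $\Gamma=[S,N,\mathbf A,T,R,\gamma]$ has finitely many states, players and actions, and $0<\gamma<1$. It is **turn-taking** if in each state at most one player, the *controller*, has more than one action. It is **deterministic** if its transitions are. Payoffs are normalized: player $i$ receives the expectation of $(1-\gamma)\sum_{t\ge0}\gamma^tR_i(s_t,a_t)$. We write $TV(s,a)=\sum_{s'}T(s,a)(s')V(s')$.

A **policy** is run by a referee, who in each round draws a joint action and privately recommends to each player its component. The distribution may depend on the current state and on all earlier states, recommendations and actions. It may not depend on observed rewards, since these would be information beyond the Q values.

A policy is **Markov** if the distribution depends only on the round and the current state. It is **cyclic** if it is also periodic in the round, and **stationary** if it depends on the state alone. We write $V^{\sigma,\Gamma}(s)$ for the payoff vector of policy $\sigma$ from state $s$. For stationary $\sigma$, we put $Q^{\sigma,\Gamma}=(1-\gamma)R+\gamma TV^{\sigma,\Gamma}$.

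The **regret** of a policy is the most that any one player can gain, from any initial state, by deviating while the others obey. A policy with regret at most $\epsilon$ is an **$\epsilon$-equilibrium**, and one with regret 0 is an **equilibrium**. This includes Nash equilibria, and every Markov game has a stationary Nash equilibrium (Fink, 1964).

A stationary policy $\pi$ **agrees** with a function $Q$ if each $\pi(s)$ is a correlated equilibrium of the one-shot game $Q(s,\cdot)$. By the one-shot deviation principle, $\pi$ is an equilibrium exactly when it agrees with $Q^{\pi,\Gamma}$.

We will build games from their Q values. Fix everything except the rewards. Given any $Q:\mathbf A\to\mathbb R^N$ and any stationary $\pi$, let $\Gamma[Q,\pi]$ be the game with rewards

$$R=\frac{Q-\gamma TV}{1-\gamma},\qquad\text{where } V(s)=\sum_a\pi(s)(a)\,Q(s,a).\tag{1}$$

This generalizes the reward change in Lemma 13 of Zinkevich et al. (2005), and it is closely related to reward shaping (Ng et al., 1999). Every game $\Gamma$ equals $\Gamma[Q^{\pi,\Gamma},\pi]$. Substituting (1) into the payoff and telescoping gives the following.

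**Fact 1** *In $\Gamma[Q,\pi]$, however the players behave, the payoff vector from state $s$ is*

$$V(s)+\mathbb E\sum_{t\ge0}\gamma^t\big(Q(s_t,a_t)-V(s_t)\big).$$

*In particular, $\pi$ has values $V$ and Q values $Q$, and it is an equilibrium if it agrees with $Q$.*

### 2.2 A Negative Result Beyond NoSDE Games

The first theorem places no restriction on the transitions or on the numbers of players, states and actions.

**Theorem 1** *Let $\Gamma$ be a turn-taking game whose stationary equilibrium $\pi$ is unique and not deterministic. Then there is a game $\Gamma'$, obtained by an arbitrarily small change of rewards, with a stationary equilibrium $\pi'$ such that $Q^{\pi',\Gamma'}=Q^{\pi,\Gamma}$, $V^{\pi',\Gamma'}\ne V^{\pi,\Gamma}$, and $\pi$ is not an equilibrium of $\Gamma'$.*

NoSDE games form an open set and have unique stationary equilibria (Zinkevich et al., 2005, Theorem 5 and Lemma 1). The main theorem of that paper is therefore a special case.

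## 3 A Weaker Goal: Approximate Equilibria

The two games in Theorem 1 are close, so $\pi$ is nearly an equilibrium of both. To rule out approximation, we consider larger sets of games.

**Definition 1** *A **family** is a nonempty set of games that have rewards in $[0,1]$, differ only in their rewards, and each have a stationary equilibrium with the same Q function. It is **rigid** if it is finite and each member has exactly one stationary equilibrium.*

**Definition 2** *Fix $\gamma$, a class of games and a class of policies. The **price of Q values** is*

$$\sup_{\mathcal F}\ \inf_{\sigma}\ \sup_{\Gamma\in\mathcal F}\ (\text{regret of }\sigma\text{ in }\Gamma),$$

*where $\mathcal F$ ranges over families of games in the first class and $\sigma$ over policies in the second.*

Every lower bound in this paper holds with the supremum restricted to rigid families. The loss therefore cannot be avoided by learning the Q values of a better chosen stationary equilibrium. We first prove the bounds in acyclic games with many ties, and then remove the unwanted equilibria.

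**Definition 3** *A **diagram** consists of $S,N,\mathbf A,T,\gamma$ and a function $Q$, whose values we call **labels**. Each state is of one of three kinds.*

1. *A **sink** has a single joint action, which leads back to the sink.*
2. *An **open** state $s$ has a designated joint action, each component of which is weakly dominant in $Q(s,\cdot)$. Ties are allowed.*
3. *At a **hidden** state only one player, its **clerk**, has a choice, among actions numbered from 0. All labels of a clerk equal $\frac12$, and clerks have no choice at open states.*

*The only cycles are the loops at sinks. A **key** $\theta$ is a deterministic stationary policy that plays the designated action at every open state. We require $\Gamma[Q,\theta]$ to have rewards in $[0,1]$ for every key.*

**Lemma 1** *Suppose that a diagram satisfies one of the following conditions.*

*(a) Each hidden state has two actions, and some player has a larger label for action 1 than for action 0.*

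*(b) Transitions are deterministic, and distinct hidden states have distinct clerks. The hidden states and sinks are the inner nodes and leaves of disjoint rooted trees, in which each action leads to its own child. A tree node is a successor of an open state if and only if it is a root.*

*Suppose also that every policy has regret at least $\rho$ in some $\Gamma[Q,\theta]$. Then for every $\xi>0$ there is a rigid family such that every policy has regret at least $\rho-\xi$ in some member. The same holds with "Markov policy" in place of "policy".*

*The family is turn-taking if the diagram is. It has the same players in case (a), and it is deterministic in case (b).*

The proof attaches to each hidden state a feedback loop modeled on the NoSDE game, in which an auditor penalizes the clerk for overusing an action. Wu et al. (2023) also modify games to make a chosen equilibrium unique, in the zero-sum setting. Here the modification must also keep the Q values identical across all keys.

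## 4 The Price in Two-Player Turn-Taking Games

### 4.1 Markov Policies

**Theorem 2** *In two-player turn-taking games, the price $P$ for Markov policies satisfies*

$$\max\Big\{\min\{\gamma,\tfrac12\},\ 1-5(1-\gamma)^{1/6}\Big\}\le P\le\gamma .$$

*The upper bound is achieved by a deterministic stationary policy.*

Thus, for every $\epsilon<1$, there are finitely many two-player turn-taking games with the same transitions, unique stationary equilibria and identical Q values that have no stationary or cyclic $\epsilon$-equilibrium in common.

The upper bound comes from a tie-breaking rule. Call an action *greedy* if it maximizes the controller's Q value. The other player's equilibrium value lies between its smallest and largest Q value over greedy actions, an interval that Hansen and Nie (2025) also use. The **spiteful** policy plays a greedy action that is worst for the other player, and the **friendly** policy plays one that is best. The spiteful policy has regret at most $\gamma$, which is optimal when $\gamma\le\frac12$.

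### 4.2 Policies with Memory

The two rules can be combined into a threat, as in the folk theorem and the equilibria of Thuijsman and Raghavan (1997). The point here is that the threat can be computed without knowing the rewards.

**Theorem 3** *In a two-player turn-taking game, let $Q$ be the Q function of any stationary equilibrium. Playing the friendly policy until someone deviates, and the spiteful policy afterwards, is an exact Nash equilibrium from every initial state.*

*In three-player turn-taking games, by contrast, the price for arbitrary policies is at least $\frac16\gamma\min\{\gamma,1-\gamma\}$.*

We do not claim that this equilibrium is subgame perfect.

## 5 The Price in General Markov Games

When the number of players is unrestricted, we obtain the exact price for every discount factor.

**Theorem 4** *Over all Markov games, the price for stationary, cyclic or Markov policies is exactly $\min\{1,\gamma/(1-\gamma)\}$. The same is true over deterministic turn-taking games.*

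So for $\gamma\ge\frac12$, no way of deriving a Markov policy from Q values has a better worst case than ignoring them. Memory helps, but its benefit vanishes as $\gamma\to1$.

**Theorem 5** *Over all Markov games, the price for arbitrary policies is exactly $\gamma$. The same is true over deterministic games. Over deterministic turn-taking games, this price tends to 1 as $\gamma\to1$.*

The number $\gamma$ is the total weight of all rounds after the first.

Neither randomization nor a bounded amount of extra information avoids these lower bounds. Suppose a rigid family with $K$ members witnesses one of them. Take disjoint unions of $J$ copies of its state space, choosing a member independently in each copy. This is again a rigid family, and any one policy beats the bound in at most a fraction $(1-1/K)^J$ of its members. For large $J$, any fixed number of policies therefore all fail on almost every member.

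## 6 Conclusion

We have shown that exact equilibrium Q values can fail to give any nontrivial approximation to equilibrium, even when the stationary equilibrium is unique and the output may be cyclic or history-dependent. The entire loss comes from discarding the state values. By (1), any stationary policy that agrees with $Q$ and averages it to the equilibrium values $V$ defines the same game, and so is an exact equilibrium of it. Hansen and Nie (2025) use this observation for two-player turn-taking games.

Two questions remain open. We have not determined the exact two-player price for Markov policies when $\gamma>\frac12$. Our games are also large: Theorem 2 uses chance moves and a compactness argument, and Theorems 4 and 5 use many players. We do not know how the price depends on the size of the game.

## References

Daskalakis, C., Golowich, N., & Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *Conference on Learning Theory*. arXiv:2204.03991.

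Fink, A. M. (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, *28*, 89–93.

Greenwald, A., & Hall, K. (2003). Correlated Q-learning. *International Conference on Machine Learning* (pp. 242–249).

Hansen, K. A., & Nie, X. (2025). On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550.

Hu, J., & Wellman, M. (1998). Multiagent reinforcement learning: Theoretical framework and an algorithm. *International Conference on Machine Learning* (pp. 242–250).

Jin, Y., Muthukumar, V., & Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *Innovations in Theoretical Computer Science*. arXiv:2204.04186.

Letcher, A., Fellows, M., Goldie, A. D., Richens, J., Foerster, J. N., & Richardson, O. (2026). Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.

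Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *International Conference on Machine Learning* (pp. 278–287).

Thuijsman, F., & Raghavan, T. E. S. (1997). Perfect information stochastic games and related classes. *International Journal of Game Theory*, *26*, 403–408.

Wu, Y., McMahan, J., Chen, Y., Chen, Y., Zhu, X., & Xie, Q. (2023). Minimally modifying a Markov game to achieve any Nash equilibrium and value. arXiv:2311.00582.

Zinkevich, M., Greenwald, A., & Littman, M. L. (2005). Cyclic equilibria in Markov games. *Advances in Neural Information Processing Systems 18*.

## A Proof of Theorem 1

Write $Q=Q^{\pi,\Gamma}$. Choose a state $s$ where $\pi$ uses two actions $a$ and $b$, and put $d=Q(s,a)-Q(s,b)\in\mathbb R^N$. For small $|x|$, let $\pi_x$ be $\pi$ with probability $x$ moved from $b$ to $a$ at $s$, and let $\Gamma_x=\Gamma[Q,\pi_x]$. Then $\Gamma_0=\Gamma$.

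In a turn-taking game, whether a policy agrees with a given function depends only on its support. All the $\pi_x$ have the same support. Hence $\pi_x$ is an equilibrium of $\Gamma_x$ with Q values $Q$.

Under $\pi_y$, the expected discounted number of visits to $s$ from $s'$ has the form $c_yh(s')$. Here $c_y\in[1,1/(1-\gamma)]$ is that number from $s$ itself. The factor $h(s')$ is the expected discount at the first visit to $s$, which does not depend on $y$. Fact 1 gives

$$Q^{\pi_y,\Gamma_x}=Q+\gamma(y-x)\,c_y\,(Th)\,d .$$

Take a small $y\neq0$ and set $x=-yc_y/c_0$, so that $Q^{\pi_0,\Gamma_x}=Q^{\pi_y,\Gamma_0}$. By uniqueness, $\pi_y$ is not an equilibrium of $\Gamma_0$, so it does not agree with this function. Neither does $\pi_0$, which has the same support. Thus $\pi$ is not an equilibrium of $\Gamma_x$.

In particular $d\ne0$, so the values of $\pi_x$ in $\Gamma_x$ and of $\pi$ in $\Gamma$ differ at $s$ by $xd\neq0$. ∎

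## B Proof of Lemma 1

Fix a small $\eta>0$. Constants in $O(\eta)$ may depend on the diagram. We modify the states, transitions and labels without reference to any key.

**The construction.** At each open state, add $\eta$ to the label of each player who has a choice there, whenever that player uses its designated action. Designated actions are now strictly dominant. Add a new sink $o$.

For each hidden state $s$ and each action $a\ne0$ there, add a state $t_{s,a}$ with actions *audit* and *pass*. We call its controller the *auditor* of $(s,a)$. The clerk of $s$ has label $\frac12-\eta$ for *audit* and $\frac12+\eta$ for *pass*. Any new label that we do not specify is $\frac12$.

*Case (a).* The auditor of $(s,1)$ is the player named in the hypothesis. Action 1 at $s$ now leads to $t_{s,1}$ with probability $\eta$, and otherwise proceeds as before. *Audit* leads to $s$ with probability $\eta$ and otherwise to $o$. *Pass* leads to $o$.

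*Case (b).* The auditor of $(s,a)$ is a new player, with label $\frac12+\eta$ at $(s,a)$ and $\frac12$ everywhere else. Give each tree node $x$ an *exit* $E(x)$ as follows.

- The exit of a root is $o$.
- If action $a\neq0$ leads from $s$ to $x$, then $E(x)=t_{s,a}$.
- If action 0 leads from $s$ to $x$, then $E(x)=E(s)$.

At $t_{s,a}$, *audit* leads to $s$ and *pass* leads to $E(s)$. Replace each leaf $x$ by a path of $D$ one-action states leading to $E(x)$, where $\gamma^D\le\eta$.

It remains in case (b) to label the new states for each original player $i$ who is not a clerk. We work downward from the roots, writing $V_i$ at an exit for the mean of $i$'s labels there. At $t_{s,a}$, the label of *audit* is that of an action leading to $s$ in the diagram, and the label of *pass* is $V_i(E(s))$. If leaf $x$ had label $v_i$, the path state $j$ steps before $E(x)$ has label $(1-\gamma^j)v_i+\gamma^jV_i(E(x))$.

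In both cases, call the new labels $\tilde Q$. For a key $\theta$, define a stationary policy $\pi^\theta$. It plays the designated actions at open states and audits with probability $\frac12$. At a hidden state it follows $\theta$ with probability $1-\eta$ and otherwise plays uniformly. This policy agrees with $\tilde Q$, so it is an equilibrium of $\Gamma[\tilde Q,\pi^\theta]$ with Q values $\tilde Q$.

**Rewards and regret.** By (1), the rewards of original players at original states are within $O(\eta)$ of those in $\Gamma[Q,\theta]$. In case (b), an original non-clerk $i$ receives $v_i$ along a leaf's path and $V_i(E(s))$ for *pass*. Its reward for *audit* is within $O(\eta)$ of its reward for an action entering $s$. In both cases, all remaining rewards are $\frac12+O(\eta)$.

All rewards therefore lie in $[-C\eta,1+C\eta]$ for some constant $C$. Applying $r\mapsto(r+C\eta)/(1+2C\eta)$ to all rewards and labels gives a family. This changes no equilibria and divides regrets by $1+2C\eta$, so we ignore it from now on.

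Given a policy for the new games, follow it in the diagram until a sink is reached. This defines a policy for the diagram, which is Markov if the given one is. Any deviation in the diagram extends to the new games.

In case (a), corresponding plays can be coupled to coincide except with probability $O(\eta)$. In case (b), they coincide until a leaf is reached, and then pay the original players the same rewards for $D$ more rounds. Payoffs thus differ by $O(\eta)$, uniformly over policies and deviations. So some new game has regret at least $\rho-O(\eta)$.

**Uniqueness.** Fix $\theta$. Write $\pi=\pi^\theta$, let $V$ be its value function, and let $\sigma$ be any stationary equilibrium of $\Gamma[\tilde Q,\pi]$. Put

$$g(x)=\sum_a\sigma(x)(a)\tilde Q(x,a)-V(x),\qquad e=V^\sigma-V.$$

By Fact 1,

$$e(x)=\mathbb E^\sigma_x\sum_{t\ge0}\gamma^tg(s_t),\qquad Q^\sigma=\tilde Q+\gamma Te.\tag{2}$$

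We show that $\sigma=\pi$ at each non-sink state $s$ of the diagram and at its audit states. We use induction, assuming this for all proper descendants of $s$ in the diagram.

Suppose $s$ is open. Every state reachable after $s$ either has a single joint action or is covered by the induction hypothesis. In case (b), this uses the fact that trees are entered at their roots. So $Q^\sigma(s,\cdot)=\tilde Q(s,\cdot)$, and strict dominance gives $\sigma(s)=\pi(s)$.

Suppose $s$ is hidden. Write $p_a=\sigma(s)(a)$ and $\pi_a=\pi(s)(a)>0$. Let $z_a$ be the probability that $\sigma$ audits at $t_{s,a}$. Among the states reachable from $s$:

- For the auditor of $(s,a)$, $g$ vanishes except at $s$, where it has the sign of $p_a-\pi_a$.
- For the clerk of $s$, $g$ vanishes except at the states $t_{s,b}$, where it equals $\eta(1-2z_b)$.

In case (a), these statements follow from the induction hypothesis. In case (b), they hold because these players have label $\frac12$ everywhere else.

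Let $G(x)$ be the expected discounted number of visits to $s$ from $x$ under $\sigma$. At $t_{s,a}$, the quantity $TG$ is strictly larger for *audit* than for *pass*. Indeed, the two numbers are $\eta G(s)$ and 0 in case (a), and they are $G(s)$ and $G(E(s))\le\gamma G(s)$ in case (b). The auditor's two labels are equal, so (2) gives, for $a\ne0$,

$$p_a>\pi_a\ \Rightarrow\ z_a=1,\qquad\quad p_a<\pi_a\ \Rightarrow\ z_a=0.\tag{3}$$

Next, consider the play after action $a$ at $s$ and before the next visit to $s$. It visits no $t_{s,b}$ with $b\ne a$, and if $a\neq0$ it visits $t_{s,a}$ with positive probability. This is immediate in case (a).

In case (b), consider the subtree below an action $b\neq0$, together with its audit states and paths. This region is entered only by playing $b$ at $s$ and is left only into $t_{s,b}$. It is also the only place from which $t_{s,b}$ is entered. Play leaves it if all its auditors pass, which by induction has positive probability. This proves the statement in case (b).

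Let $\bar e$ be the clerk's component of $e(s)$. Splitting (2) at the next visit to $s$, the clerk's Q value for action $a$ is

$$\tfrac12+\alpha_a(1-2z_a)+\beta_a\bar e,$$

where $0\le\beta_a\le\gamma$ and $\alpha_a>0$, and the middle term is absent for $a=0$. Since $\sigma$ is an equilibrium, each of these values is at most $\frac12+\bar e$, with equality if $p_a>0$. For $a=0$, this says that $\bar e\ge0$, with equality if $p_0>0$. For $a\neq0$, it says

$$\alpha_a(1-2z_a)\le(1-\beta_a)\bar e,\qquad\text{with equality if }p_a>0.\tag{4}$$

If $p_a>\pi_a$ for some $a\ne0$, then (3) and (4) give $\bar e<0$, which is impossible. So $p_a\le\pi_a$ for all $a\ne0$. It follows that $p_0>0$ and $\bar e=0$. Now (4) gives $z_a\ge\frac12$, and (3) excludes $p_a<\pi_a$. Therefore $\sigma(s)=\pi(s)$, and equality in (4) gives $z_a=\frac12$. ∎

## C Proof of Theorem 2

### C.1 The Upper Bound

**Lemma 2** *Let $Q$ and $V$ belong to a stationary equilibrium of a two-player turn-taking game. From any state $s$, player $i$ receives at most $V_i(s)$ against the spiteful policy, whatever it does. Under the friendly policy, it receives at least $V_i(s)$.*

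**Proof:** The equilibrium uses only greedy actions. So $V_i(s)$ is the maximum of $Q_i(s,\cdot)$ if $i$ controls $s$, and is otherwise an average of $Q_i(s,\cdot)$ over greedy actions. Every term $Q_i(s_t,a_t)-V_i(s_t)$ in Fact 1 is therefore nonpositive in the first situation and nonnegative in the second. ∎

Let the rewards lie in $[0,1]$, and let $a$ be the spiteful action at the initial state $s$. Obeying gives player $i$ at least $(1-\gamma)R_i(s,a)$. If $i$ controls $s$, deviating gives at most

$$V_i(s)=Q_i(s,a)\le(1-\gamma)R_i(s,a)+\gamma.$$

If $i$ does not control $s$, it cannot change the first reward, so it again gets at most $(1-\gamma)R_i(s,a)+\gamma$. The spiteful policy thus has regret at most $\gamma$.

### C.2 A Universal Diagram

Player 2 is the only clerk, and "label" now means Player 1's label. We define states and *moves* (actions) by induction on height. Each state carries two numbers $V^-\le V^+$, which are its smallest and largest value over keys.

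- For each $c\in[0,1]$, there is a sink of height 0 with label $c$ and $V^\pm=c$.
- A move of height $h$ is a label $q$ together with a finitely supported distribution $\mu$ over states of height $h$, such that
$$\gamma\,\mathbb E_\mu V^+\le q\le1-\gamma+\gamma\,\mathbb E_\mu V^-.\tag{5}$$
- For each ordered pair of moves of height $h$, with labels $q_0$ and $q_1$, there is an open state of height $h+1$ where Player 1 chooses between them. It has $V^\pm=\max\{q_0,q_1\}$.
- If $q_0<q_1$, there is also a hidden state of height $h+1$ with these moves as actions 0 and 1. It has $V^-=q_0$ and $V^+=q_1$.

Condition (5) puts the rewards in $[0,1]$ for every key. The whole structure is infinite, but each move has finitely many descendants.

Let $\theta^+$ be a key that plays action 1 at all hidden states, and let $\theta^-$ be one that plays action 0. A *behavior* assigns to each hidden state a probability of playing action 1.

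Fix a behavior of the clerk. For a move with label $q$, let $L$ and $U$ be Player 1's payoffs from making the move and then playing optimally, in $\Gamma[Q,\theta^+]$ and $\Gamma[Q,\theta^-]$ respectively. We call $U-L$ the *width* of the move. Let $X_h$ be the set of triples $(q,L,U)$ of moves of height $h$. We write $x=(q_x,L_x,U_x)$, and $x\vee y$ for the coordinatewise maximum.

**Lemma 3** *For every behavior and every $h$:*

1. *$X_h$ is convex and contains $(c,c,c)$ for all $c\in[0,1]$. Its members satisfy $0\le L\le q\le U\le1$.*
2. *If $x,y\in X_h$, then $\gamma(x\vee y)\in X_{h+1}$.*
3. *Suppose $x,y\in X_h$, $q_x<q_y$, and $\gamma q_y\le q\le1-\gamma+\gamma q_x$. Then for some $z$ on the segment $[x,y]$,*
$$(q,\ \ q-\gamma q_y+\gamma L_z,\ \ q-\gamma q_x+\gamma U_z)\in X_{h+1}.$$

**Proof:** Condition (5) is linear in $(q,\mu)$, and so are $L$ and $U$. This gives convexity. The triple $(c,c,c)$ comes from a chain of open states ending in a sink, with all labels $c$.

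Under $\theta^+$, no action has a label above its state's value. Under $\theta^-$, no designated action and no action of the clerk has a label below it. So Fact 1 gives $L\le q\le U$.

For part 2, enter the open state built from the two moves with label $\gamma\max\{q_x,q_y\}$, which makes the reward 0. For part 3, enter the hidden state built from them with label $q$. The point $z$ is the clerk's mixture at that state. ∎

### C.3 Every Behavior Leaves a Wide Move

Call $\rho$ *unavoidable* if there is an $H$ such that, for every behavior, some move of height $H$ has width greater than $\rho$.

**Lemma 4** *Every $\rho<\min\{\gamma,\frac12\}$ is unavoidable.*

**Proof:** If $\gamma\le\frac12$, apply Lemma 3(3) to $(0,0,0)$ and $(1,1,1)$ with $q=\gamma$. The resulting width is $\gamma$.

Let $\gamma>\frac12$. We show by induction that for each $q\in[0,1]$, some triple in $X_h$ has label $q$ and width at least $\min\{q,1-q\}-\gamma^h$. This is trivial if $h=0$ or $q\in\{0,1\}$.

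For $0<q<1$, apply Lemma 3(3) to the triples of height $h$ given by the induction hypothesis for the labels

$$q_0=\max\{0,(q-1+\gamma)/\gamma\}<q_1=\min\{1,q/\gamma\}.$$

Both have width at least $\min\{q_0,1-q_1\}-\gamma^h$. The new width is therefore at least

$$\gamma(q_1-q_0)+\gamma\min\{q_0,1-q_1\}-\gamma^{h+1}=\min\{\gamma q_1,\gamma(1-q_0)\}-\gamma^{h+1}.$$

The last minimum is $\min\{\gamma,q,1-q\}=\min\{q,1-q\}$, which completes the induction. Now take $q=\frac12$ and $h$ large. ∎

To go beyond $\frac12$, we use the fact that a gap between two labels can be converted into width.

**Lemma 5** *Let $\lambda=\gamma^k$, and let $x,y\in X_h$ satisfy $\lambda(q_y-q_x)\ge1-\lambda$. Then for some $z\in[x,y]$, the set $X_{h+k}$ contains a triple with $L=\lambda L_z$ and $U=1-\lambda+\lambda U_z$.*

**Proof:** Let $I_j=[1-\gamma^j+\gamma^jq_x,\ \gamma^jq_y]$. We claim that for each $q\in I_j$, there is a $z\in[x,y]$ such that

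$$(q,\ \gamma^jL_z,\ 1-\gamma^j+\gamma^jU_z)\in X_{h+j}.$$

For $j=0$, this is convexity. If $q\in I_{j+1}$, then both $(q-1+\gamma)/\gamma$ and $q/\gamma$ lie in $I_j$. Applying Lemma 3(3) to their triples proves the claim for $j+1$. The hypothesis says that $I_k$ is nonempty. ∎

The next lemma alternates this step with choices by Player 1, which restore the gap.

**Lemma 6** *The number $1-5(1-\gamma)^{1/6}$ is unavoidable.*

**Proof:** Define $\delta>0$ by $1-\gamma=\delta^6/2$. Since $4\delta<5(1-\gamma)^{1/6}$, it suffices to show that $1-4\delta$ is unavoidable. We may assume $\delta\le\frac14$, as widths are nonnegative.

Let $k$ be the least integer with $1-\gamma^k\ge\frac34\delta^5$, and put $\lambda=\gamma^k$. Because $1-\gamma\le\delta^5/8$,

$$\tfrac34\delta^5\le1-\lambda\le\tfrac78\delta^5,\qquad\gamma\lambda\ge1-\delta^5\ge\tfrac78.\tag{6}$$

For $\ell\ge0$, let $\varphi(\ell)=-(\max\{0,1-\ell/\delta\})^2$. The derivative of $\varphi$ is $(2/\delta^2)$-Lipschitz. So a chord of $\varphi$ over an interval of length $d$ lies at most $d^2/(4\delta^2)$ below $\varphi$.

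Fix a behavior. Say that height $h$ *reaches* $c$ if, for every $\ell\ge0$, some triple in $X_h$ has $L\le\ell$ and $U\ge c+\varphi(\ell)$. Height 0 reaches 0, by the triple $(0,0,0)$. We will prove:

$$\text{if }h\text{ reaches }c\le1-3\delta,\text{ then }h+k+1\text{ reaches }c+\delta^6/2.\tag{7}$$

Given (7), some height that depends only on $\gamma$ reaches a number above $1-3\delta$. Taking $\ell=\delta$ then gives a width above $1-4\delta$, as required.

*Step 1.* We show that for each $\ell\ge0$, there are $u\in[\ell,\ell+\delta^4]$ and a triple in $X_{h+k+1}$ with

$$L\le u,\qquad U\ge c+\varphi(u)+\tfrac32\delta^6.\tag{8}$$

Let $x,y\in X_h$ witness that $h$ reaches $c$, at $\ell$ and at $\ell+\delta^4$ respectively.

Suppose first that $q_x>1-\delta$. By Lemma 3(2), $\gamma\lambda x\in X_{h+k+1}$. This triple has $L\le\ell$ and

$$U\ge\gamma\lambda q_x\ge1-2\delta\ge c+\delta.$$

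So (8) holds with $u=\ell$.

Suppose instead that $q_x\le1-\delta$. Put

$$x'=(1-\delta^4)x+\delta^4(1,1,1)\in X_h,\qquad y'=y\vee x'.$$

Then $q_{y'}\ge q_x+\delta^5$, $L_{y'}\le\ell+\delta^4$, and $U_{y'}\ge c+\varphi(\ell+\delta^4)$.

By Lemma 3(2), both $\gamma x$ and $\gamma y'$ lie in $X_{h+1}$. By (6), they satisfy the hypothesis of Lemma 5. Hence, for some $z=(1-p)x+py'$ with $p\in[0,1]$, the set $X_{h+k+1}$ contains a triple with

$$L=\lambda\gamma L_z,\qquad U=1-\lambda+\lambda\gamma U_z.$$

Set $u=\ell+p\delta^4$, so that $L\le u$. The chord bound gives $U_z\ge b$, where $b=c+\varphi(u)-\delta^6/4\le1-3\delta$. Using $U_z\le1$ and (6),

$$U\ \ge\ 1-\lambda+\lambda b-(1-\gamma)\ =\ b+(1-\lambda)(1-b)-\tfrac12\delta^6\ \ge\ b+\tfrac94\delta^6-\tfrac12\delta^6 .$$

This is (8).

*Step 2.* Apply Step 1 at $\ell=j\delta^4$ for $j=0,1,2,\dots$. We obtain an unbounded sequence $u_0\le u_1\le\cdots$ with $u_0\le\delta^4$ and gaps at most $2\delta^4$.

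If $\ell\in[u_j,u_{j+1}]$, write $\ell$ as a convex combination of the endpoints, and take the same combination of their triples. The result has $L\le\ell$. The chord bound loses at most $\delta^6$, so it has $U\ge c+\varphi(\ell)+\delta^6/2$.

If $\ell<u_0$, then $\varphi(\ell)\le-1+2\delta^3$. So $c+\delta^6/2+\varphi(\ell)\le0$, and the triple $(0,0,0)$ suffices. This proves (7). ∎

### C.4 From Width to Regret

**Lemma 7** *Let $\rho$ be unavoidable and let $k\ge2$. There is a finite two-player turn-taking diagram, satisfying condition (a) of Lemma 1, in which every Markov policy has regret at least $\rho-2/k$ for some key.*

**Proof:** Let $H$ be the height given by unavoidability. Behaviors form a product of unit intervals, which is compact. The width of a move is a continuous function of finitely many coordinates. So the behaviors for which a given move has width above $\rho$ form an open set, and these sets cover all behaviors as the move ranges over height $H$. A finite subcover gives moves $m_1,\dots,m_r$ of height $H$ such that, for every behavior, one of them has width above $\rho$.

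Take $rk^2$ disjoint copies of the descendants of these moves. For each $j\le r$ and each set of $k$ copies, add an open state where Player 1 chooses among the $k$ corresponding copies of $m_j$.

Fix a Markov policy. From any of the added states, a hidden state of height $h$ can be visited only in round $H+1-h$. The policy thus induces one behavior in each copy, whichever added state play starts from.

In each copy, select a move $m_j$ of width above $\rho$. Divide $[0,1]$ into $k$ equal intervals. By the pigeonhole principle, some $k$ copies select the same $m_j$ and have their values of $L$ in one interval $[\ell,\ell+1/k]$.

Start at the added state for this move and these copies. The policy recommends one of the copies with probability at most $1/k$. Use a key that equals $\theta^-$ in that copy and $\theta^+$ in all others. By obeying, Player 1 gets at most $\ell+2/k$. By choosing that copy and then playing optimally, it gets more than $\ell+\rho$. ∎

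**Proof (of Theorem 2):** The upper bound was proved in Section C.1. The lower bounds follow from Lemmas 4, 6, 7 and 1, letting $k\to\infty$ and $\xi\to0$. ∎

## D Proof of Theorem 3

**Two players.** The policy is deterministic, so a deviation is seen at once. Suppose player $i$ first deviates at state $s$. Then $i$ controls $s$, and all later moves of its opponent are spiteful. By Lemma 2, its payoff from then on is at most $V_i(s)$, while obeying gives at least $V_i(s)$. So no deviation gains.

**Three players.** Let $w=\min\{1,(1-\gamma)/\gamma\}$, and let Player 3 be the clerk. Player 1 and then Player 2 choose numbers $a_1,a_2\in\{1,2,3\}$ at open states, with all labels $\frac12$. Each pair of numbers leads to its own hidden state.

At each hidden state, action 1 has labels $(\frac{1+w}2,\frac{1-w}2)$ for Players 1 and 2, and action 0 has these labels reversed. Each action leads to a sink with the same labels. All rewards are $\frac12$, $\frac{1\pm w}2$ or $\frac12(1\pm\frac{\gamma w}{1-\gamma})$, so they lie in $[0,1]$. Say that an action *favors* the player with the larger label.

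Fix any policy. For some $i\in\{1,2\}$, the clerk favors $i$ with probability at most $\frac12$. For some $b$, the event $a_i=b$ has probability at most $\frac13$. Use a key that favors $i$ exactly when $a_i\ne b$.

By Fact 1, obeying gives $i$ at most $\frac12+\gamma^2w(\frac12-\frac23)$, and always choosing $b$ gives at least $\frac12$. The regret is at least $\gamma^2w/6=\frac16\gamma\min\{\gamma,1-\gamma\}$. Now apply case (a) of Lemma 1. ∎

## E Proof of Theorem 4

**Upper bound.** Given a family with Q function $Q$, take a stationary equilibrium of the game with rewards $\hat R=(Q-\gamma/2)/(1-\gamma)$. Every member has values in $[0,1]$, so by (1) its rewards are within $\gamma/(2(1-\gamma))$ of $\hat R$. The payoff of any way of playing changes by at most this amount. The regret in every member is therefore at most $\gamma/(1-\gamma)$, and it is trivially at most 1.

**Lanes.** This lower bound and the next use trees that we call *lanes*. There are $n$ players besides the clerks. A lane has depth $H$. Its nodes at depths $0,\dots,H-1$ are hidden states with distinct clerks, and its nodes at depth $H$ are sinks.

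Each node carries a vector $v\in[0,1]^n$, which is the label, for these $n$ players, of every action leading to that node. Action 0 leaves the vector unchanged, and every other action changes one coordinate. Suppose the key's action at a node changes $v$ to $v'$. By (1), the reward of player $i$ for *entering* that node is

$$\frac{v_i-\gamma v_i'}{1-\gamma}.\tag{9}$$

This equals $v_i$ unless the key changes coordinate $i$. Entering or remaining at a sink also pays $v_i$.

**Lower bound.** Let $w=\min\{1,(1-\gamma)/\gamma\}$ and $\rho=\gamma w/(1-\gamma)=\min\{1,\gamma/(1-\gamma)\}$. Take $k$ lanes with root vector $(\frac12,\dots,\frac12)$.

At each hidden node, for each $i$ with $v_i=\frac12$, there are actions $(i,+)$ and $(i,-)$ that change $v_i$ to $\frac{1+w}2$ and $\frac{1-w}2$. If the key plays $(i,\pm)$, then (9) equals $\frac{1\mp\rho}2$, which lies in $[0,1]$. For each $i\le n$, add an open state $s_i$ where player $i$ chooses one of the $k$ lanes.

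Fix a Markov policy. The distribution of play in a lane entered in round 1 does not depend on who chose it. At most $H$ coordinates change along any play. So there is a player $i$ whose probabilities of having its coordinate changed, summed over the $k$ lanes, total at most $kH/n$.

At $s_i$, some lane $b$ is recommended with probability at most $1/k$. Use a key that, wherever these actions are available, plays $(i,-)$ in lane $b$ and $(i,+)$ in the other lanes.

Put $\zeta=kH/n+\gamma^H$. If coordinate $i$ does not change, the first $H$ rewards of player $i$ are all $\frac{1+\rho}2$ in lane $b$, and all $\frac{1-\rho}2$ in the other lanes. So choosing lane $b$ gives at least $\frac{1+\rho}2-\zeta$, and obeying gives at most $\frac{1-\rho}2+\zeta+\frac1k$.

The regret is at least $\rho-2\zeta-1/k$. Take $k$ and $H$ large, then $n$ large, and apply case (b) of Lemma 1. ∎

## F Proof of Theorem 5

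**Upper bound.** Given a family with Q function $Q$, let $\sigma^i(s)$ be a correlated equilibrium of $Q(s,\cdot)$ with the lowest payoff to player $i$. The referee follows any fixed stationary policy that agrees with $Q$ until some player $i$ disobeys. It follows $\sigma^i$ from then on.

Fix a member $\Gamma[Q,\pi]$ with equilibrium $\pi$ and values $V$. Since $\pi(s)$ is a correlated equilibrium of $Q(s,\cdot)$, no response to $\sigma^i(s)$ gives $i$ an expected Q value above $V_i(s)$. By Fact 1, player $i$ gets at most $V_i$ against $\sigma^i$.

Now condition on the history up to $i$'s first disobedience, at which it is told $a_i$ in state $s$ and plays $b$. Its payoff from that round on is at most

$$\mathbb E[Q_i(s,b,a_{-i})\mid a_i]\ \le\ \mathbb E[Q_i(s,a)\mid a_i]\ \le\ (1-\gamma)\,\mathbb E[R_i(s,a)\mid a_i]+\gamma .$$

Obeying forever gives at least the first term on the right. So the regret is at most $\gamma$.

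**Lower bound.** Fix an integer $m\ge1$, and use lanes with root vector $(\gamma^m,\dots,\gamma^m)$. At each hidden node, for each $i$ with $v_i<1$, there is an action $i$ that changes $v_i$ to $v_i/\gamma$. By (9), entering a node pays player $i$ nothing if the key plays $i$ there. Otherwise it pays $v_i\ge\gamma^m$.

At an initial open state, the $n$ players simultaneously choose numbers $a_1,\dots,a_n\in\{1,\dots,k\}$. Each joint action leads to its own lane.

Fix any policy. Along any play, at most $H/m$ coordinates reach 1. So for some $i$, coordinate $i$ reaches 1 with probability at most $H/(mn)$. For some $b$, the event $a_i=b$ has probability at most $1/k$. Use a key that plays action 0 throughout the lanes with $a_i=b$, and plays action $i$ wherever it is available in the other lanes.

By always choosing $b$, player $i$ gets at least $\gamma^m$ in every round, whatever the referee does. If it obeys, its first $H$ rewards are 0 unless $a_i=b$ or its coordinate reaches 1. The regret is therefore at least

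$$\gamma^m-\gamma^H-\frac1k-\frac H{mn}.\tag{10}$$

Take $m=1$, then $k$ and $H$ large, then $n$ large. Case (b) of Lemma 1 gives the lower bound $\gamma$ for deterministic games.

**Turn-taking games.** Let the $n$ players choose their numbers one after another, at open states that record the earlier choices. All their labels at these states are $\gamma^m$. The first $n-1$ rewards are then $\gamma^m$ whatever is played, so the same argument gives regret at least $\gamma^{n-1}$ times (10).

Fix $k$, and set $m=\lceil1/(k(1-\gamma))\rceil$, $H=k^2m$ and $n=k^3$. As $\gamma\to1$, the bound tends to $e^{-1/k}-e^{-k}-2/k$. This is arbitrarily close to 1 for large $k$. Case (b) of Lemma 1 completes the proof. ∎
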